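\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\T}{{\mathcal T}}
\newcommand{\mo}{m_{opt}}
\newcommand{\regime}[1]{\par\medskip\noindent\underline{\bfseries\boldmath #1}\par\nopagebreak\smallskip\noindent}

\begin{document}

\title{Optimal ontology size beyond regular trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hoyle and Brass modelled annotation as a lattice gas and derived power laws for the optimal size of an ontology serving $N$ objects, assuming that the ontology is a regular tree. We minimize the same potential over all trees with equiprobable classes and no single-child nodes. At fixed fugacity the optimal number of classes is then exponential in $N$, with a rate that we determine. The power laws reappear when every term must exclude a fraction $\eps$ of the objects covered by its parent. For fixed $\eps$ the regular-tree law holds, up to a constant factor, whenever the field exponent satisfies $\lambda>-1$. For $\lambda<-1$ and almost every $\eps$ the growth exponent instead freezes at $1/2$. For $\eps=N^{-\gamma}$ we find the growth exponent for every $\lambda$ and every $\gamma>0$; when $-1<\lambda\le 0$ it has infinitely many jumps. Finally, if the mean number of terms per object is fixed at a rational value above $2$, the optimal size has order $N/\log N$ for every $\lambda$, so the saturation found for regular trees disappears.
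\end{abstract}
\maketitle

\section{Introduction}
Large collections of scientific data are made searchable by labelling their items with terms from an ontology, the Gene Ontology \cite{Ashburner} being a familiar example. The frequencies of these labels show regularities, such as Zipf's law \cite{Kalankesh}, and are related to the positions of the terms in the hierarchy \cite{Tibely}. As a collection grows, its curators must decide how far the hierarchy should grow with it.

Hoyle and Brass \cite{HB} turned this decision into a variational problem. Their potential adds a charge for the information content of the ontology to the free energy of a lattice gas of annotations. It depends on the number of objects $N$, a fugacity $z$, and an exponent $\lambda$ that is positive when annotators prefer specific terms. For regular trees with equiprobable classes they found that the optimal number of classes behaves, on a logarithmic scale, as
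\begin{equation}
\begin{array}{ll}
N^{1/(1-\lambda)} & \lambda<0,\ \ z\text{ or }\bar n\text{ fixed},\\
N & \lambda>0,\ \ z\text{ fixed},\\
\text{constant} & \lambda>0,\ \ \bar n\text{ fixed},
\end{array}
\label{eq:HB}
\end{equation}
where $\bar n$ is the mean number of terms per object. They expected their broad conclusions to hold more widely, but set arbitrary trees aside as a difficult problem. We know of no later treatment of it.

Here we keep their potential and optimize the shape of the tree together with its size. The outcome depends on the \emph{resolution} $\eps$, the least fraction of its parent's objects that a term is required to exclude. With equiprobable classes and fixed $z$, the optimal size is exponential in $N$ when $\eps=0$ (Theorem~\ref{th:all}). It obeys Eq.~(\ref{eq:HB}) when $\eps>0$ is fixed and $\lambda\ge-1$, but for almost no fixed $\eps$ when $\lambda<-1$ (Theorem~\ref{th:fixed}). Theorem~\ref{th:cross} gives the exponent throughout the intermediate range $\eps=N^{-\gamma}$, and Theorem~\ref{th:nbar} treats fixed rational $\bar n>2$.

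\subsection{Ontologies as extremal trees}
The potential is a sum, over nodes, of a function of the number of leaf descendants. Such sums are studied in phylogenetics as measures of imbalance. Among binary trees with a given number of leaves, the caterpillar maximizes the sum for every increasing function \cite{CFS,FHW}, and the shape in Theorem~\ref{th:all}(b) follows from a variant of that fact. In our problem the number of leaves is itself the unknown, and the function changes sign and need not be monotone.

The resolution constraint is a multiway form of the weight balance of Nievergelt and Reingold \cite{NR}, under which Nievergelt and Wong bounded the total path length \cite{NW}. Our comparison tree is a self-similar tree cut off at a probability threshold, as in Khodak and Tunstall codes \cite{Janson}. Leading-order estimates of such sums do not locate the optimal size. That size is set by the much smaller loss incurred because each term must cover a whole number of classes, and our main work is to bound this loss from both sides.

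Section~\ref{sec:model} sets out the potential. Section~\ref{sec:all} minimizes it over all trees and Section~\ref{sec:res} at positive resolution. Section~\ref{sec:nbar} deals with fixed $\bar n$, and Section~\ref{sec:ext} with unequal classes and multiple parents. The longer estimates are proved in the appendices.

\section{The potential of an arbitrary tree}\label{sec:model}
A \emph{tree} is finite and rooted, has $m\ge2$ leaves (the classes), and has at least two children at each internal node. A node $t$ with $n_t$ leaf descendants has \emph{mass} $x_t=n_t/m$, which is the quantity ${\mathcal N}_t$ of \cite{HB} for equiprobable classes. We write $s\preceq t$ if $s$ is $t$ or a descendant of $t$. Fix $z>0$, $\omega>0$ and $\lambda\in\mathbb R$, and put
\[
\ell(x)=\log(1+zx^{-\lambda}),\qquad g(x)=x\,\ell(x),\qquad \varphi(x)=Ng(x)+\omega\log x ,
\]
with $g(0)=0$. The potential $\beta\Omega^*$ of \cite[Section 5.1]{HB} is $-\Phi$, where
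\begin{equation}
\Phi(T)=\sum_t\varphi(x_t)=N\sum_t g(x_t)-\omega K(T),\qquad K(T)=-\sum_t\log x_t .
\label{eq:Phi}
\end{equation}
There are fewer than $m$ internal nodes, so
\begin{equation}
m\log m\le K(T)\le 2m\log m .
\label{eq:K}
\end{equation}
Single-child nodes have to be excluded, since repeating the root would increase $\Phi$ without limit.

For $0\le\eps\le\frac12$ put $\theta=1-\eps$, and let $\T_\eps$ be the set of trees in which $x_s\le\theta x_t$ whenever $s$ is a child of $t$. Thus $\T_0$ contains all trees, and each $\T_\eps$ contains all regular trees. Since $\Phi\le N(m\max g+\ell(1/m))-\omega m\log m$, which tends to $-\infty$ with $m$, the maximum of $\Phi$ over $\T_\eps$ is attained. We write $\mo$ for the number of leaves of a maximizer; every statement below applies to all maximizers.

Throughout, $N$ is sufficiently large. The positive constants $c,C$ may change from line to line. They may depend on $z,\lambda,\omega$, and on $\gamma$ or $\bar n$ where these occur, but not on $\eps$ unless we say so. We write $a\asymp b$ for $cb\le a\le Cb$, $a_+$ for $\max(a,0)$, and $\|a\|$ for the distance from $a$ to the nearest integer.

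\subsection{The profitable terms}
With $u=zx^{-\lambda}$ we have $g'(x)=\log(1+u)-\lambda u/(1+u)$. The inequalities $u/(1+u)\le\log(1+u)$ and $\log(1+au)\le a\log(1+u)$ for $a\ge1$ give
\begin{equation}
|g'(x)|\le(1+|\lambda|)\,\ell(x),\qquad \ell(y)\asymp\ell(x)\quad\text{for }x/2\le y\le x .
\label{eq:reg}
\end{equation}
The function $(1+1/u)\log(1+u)$ increases strictly from $1$ to $\infty$. Hence $g$ increases strictly up to a point $x_p\in(0,1]$ and decreases strictly after it. Moreover $x_p=1$ exactly when
\[
\lambda\le\lambda_c:=(1+1/z)\log(1+z),
\]
a range that includes every $\lambda\le1$.

The ratio $g(x)/\log(1/x)$ is continuous and positive on $(0,1)$. It tends to $0$ at $0$ and to $\infty$ at $1$, and is strictly increasing near $0$. So for large $N$ the function $\varphi$ has a single zero $x_*=1/m_*$, and is negative below it and positive above it. From $N\ell(x_*)=\omega m_*\log m_*$ we obtain
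\begin{equation}
m_*\sim
\begin{cases}
\bigl((1-\lambda)zN/(\omega\log N)\bigr)^{1/(1-\lambda)} & \lambda<0,\\
N\log(1+z)/(\omega\log N) & \lambda=0,\\
\lambda N/\omega & \lambda>0 .
\end{cases}
\label{eq:mstar}
\end{equation}
Layer $l$ of a regular $b$-ary tree contributes $b^l\varphi(b^{-l})$. The depth $\lfloor\log_b m_*\rfloor$ is therefore optimal among such trees, which recovers the fixed-$z$ laws in Eq.~(\ref{eq:HB}).

Splitting every leaf in two preserves $\T_\eps$ and changes $\Phi$ by $2m\varphi(1/(2m))$. Thus, for every $\eps$,
\begin{equation}
\mo\ge m_*/2 .
\label{eq:half}
\end{equation}
Also, $\ell(1/m)/\log m$ is decreasing if $\lambda\le0$ and tends to $\lambda$ if $\lambda>0$. For $m\ge m_*$ it is therefore at most twice its value at $m_*$, so $Ng(1/m)\le2\omega(m_*/m)\log m$. In particular
\begin{equation}
\varphi(1/m)\le-\tfrac12\omega\log m\qquad\text{for }m\ge4m_* .
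\label{eq:leaf}
\end{equation}

\section{The optimal ontology among all trees}\label{sec:all}
Define
\[
G(x)=\int_0^xg(v)\,dv,\qquad H(x)=\sup\Bigl\{\sum_iG(y_i):\ y_i\ge0,\ \sum_iy_i=x\Bigr\},\qquad \kappa=H(1),
\]
where the supremum is over finite families. A \emph{comb} is a tree whose internal nodes form a path and have $m,m-1,\dots,k$ leaf descendants. The comb with $k=2$ is the caterpillar.

\begin{theorem}\label{th:all}
Let $z$ be fixed and $\eps=0$.

(a) For every $\lambda$ we have $\mo\asymp e^{\kappa N/\omega}$.

(b) If $\lambda\le\lambda_c$, every optimal tree is a comb with $k=x_*\mo+O(1)$, and
\[
\mo\sim\exp\Bigl(\frac N\omega\int_0^1x\log(1+zx^{-\lambda})\,dx-2\Bigr).
\]
\end{theorem}

\begin{proof}
(a) The function $H$ is nondecreasing and superadditive, and \ref{app:H} shows that
\begin{equation}
H(x)\ge H(y)+G(x)-G(y)\qquad(0\le y\le x\le1).
\label{eq:H}
\end{equation}
An internal node $t$ has at least two children $s$, so
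\[
\sum_sH(x_s-\tfrac1m)\le H(x_t-\tfrac2m)\le H(x_t-\tfrac1m)-\int_{x_t-2/m}^{x_t-1/m}g .
\]
Summing over internal nodes shows that these integrals total at most $\kappa$. Since $|g'(x)|\le C(1+\log(1/x))$, the function $g$ varies by $O(m^{-1}\log m)$ on intervals of length $2/m$. The leaves add $\ell(1/m)=O(\log m)$ to $\sum_tg(x_t)$. Hence $\sum_tg(x_t)\le\kappa m+C\log m$, and
\begin{equation}
\Phi(T)\le m(\kappa N-\omega\log m)+CN\log m .
\label{eq:allup}
\end{equation}

Merging two parts $y_i\le x_p/2$ does not decrease $\sum G(y_i)$, since $G$ is convex on $[0,x_p]$. So a bounded number of parts suffices, and by compactness some family $(y_i)$ of positive numbers attains $\kappa$. Attach to a root caterpillars with $\lfloor y_im\rfloor$ leaves, together with the remaining leaves. If there is only one part, use the caterpillar itself. Since $g$ has bounded variation and $\sum_{k\le m}\log(m/k)\le m$, this tree has
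\[
\Phi\ge m(\kappa N-\omega\log m-C)-CN .
\]
Write $m=\rho e^{\kappa N/\omega}$. Taking $\rho$ near a small constant gives $\max\Phi\ge ce^{\kappa N/\omega}$. By Eq.~(\ref{eq:allup}) an optimal tree then satisfies $-\omega\rho\log\rho\ge c-o(1)(1+(\log\rho)_+)$, which forces $\rho\asymp1$.

(b) Now $g$ and $\varphi$ are strictly increasing, $G$ is convex, and $\kappa=G(1)$. List the internal nodes in order of decreasing size, $n_{(1)}\ge n_{(2)}\ge\cdots$. Contracting the subtree of the $i$th node leaves a tree with $m-n_{(i)}+1$ leaves and at least $i-1$ internal nodes. Hence $n_{(i)}\le m-i+1$, and
\[
\Phi(T)\le F(m):=m\varphi(1/m)+\sum_{k=2}^m\varphi(k/m)_+ .
\]
By (a) we may assume $mx_*>2$. The comb with $k=\lceil mx_*\rceil$ attains $F(m)$. Conversely, equality requires internal nodes of all sizes above $mx_*$ and none of size below $mx_*$. A node of size $m-1$ is a child of the root whose only sibling is a leaf, and by induction the required nodes form a comb. The only further freedom is one last node of size $mx_*$, if that is an integer, and this again gives a comb.

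By monotonicity the sum in $F(m)$ is $mI+O(N)$, where
\[
I=\int_0^1\varphi_+=\kappa N-\omega+\int_0^{x_*}|\varphi|=\kappa N-\omega+o(1).
\]
Put $\hat m=e^{I/\omega-1}$ and $m=\rho\hat m$. Then $F(m)/(\omega\hat m)=\rho(1-\log\rho)+o(1)$, uniformly for $\rho\asymp1$. The maximizer therefore has $\rho\to1$.
\end{proof}

\section{Optimal ontology size at positive resolution}\label{sec:res}
The comb gains by listing a vast number of nearly synonymous terms, and a positive resolution limits this. We consider first a fixed resolution, and then one that shrinks with $N$.

\begin{theorem}\label{th:fixed}
Let $z$ be fixed and $0<\eps\le\frac12$.

(a) If $\lambda>-1$, then $m_*/2\le\mo\le Cm_*/\eps$, uniformly in $\eps$.

(b) If $\lambda\le-1$, then $m_*/2\le\mo\le C\sqrt N/\eps$, uniformly in $\eps$.

(c) If $\lambda<-1$, then $\mo=N^{1/2+o(1)}$ for Lebesgue-almost every fixed $\eps$.
\end{theorem}

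\begin{theorem}\label{th:cross}
Let $z$ and $\gamma>0$ be fixed, and let $\eps=N^{-\gamma}$. Then $\mo=N^{\tau+o(1)}$, where
\begin{equation}
\tau=
\begin{cases}
1+\gamma & \lambda>0,\\[2pt]
\dfrac12+\gamma+\dfrac{(1+\lambda)\gamma}{2}\Bigl(\Bigl\lceil\dfrac1{(1-\lambda)\gamma}\Bigr\rceil-1\Bigr) & -1<\lambda\le0,\\[8pt]
\dfrac12+\gamma & \lambda\le-1 .
\end{cases}
\label{eq:tau}
\end{equation}
For $\lambda<0$ we have, more precisely, $\mo\asymp N^\tau/\sqrt{\log N}$.
\end{theorem}

Section~\ref{sec:round} constructs good trees by rounding, and Section~\ref{sec:deficit} measures how far any tree falls short of an ideal one. Section~\ref{sec:regimes} combines the two, regime by regime.

\subsection{Rounding a hierarchy to whole classes}\label{sec:round}
A \emph{skeleton} $S$ is a finite rooted tree, in which single children are allowed, with positive weights $y_t$. The root has weight $1$. The children of $t$ each have weight at most $\theta y_t$, and their total weight is at most $y_t$.

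\begin{lemma}\label{lem:round}
For every skeleton $S$ and integer $m\ge4/\eps$ there is a tree $T\in\T_\eps$ with $m$ leaves such that
\[
\Phi(T)\ge N\sum_{t\in S}g(y_t)-\frac{CN}{\eps m}\sum_{t\in S}\ell(y_t)-2\omega m\log m .
\]
\end{lemma}

\begin{proof}
Discard the nodes with $y_t<4/(\eps m)$; each has $g(y_t)\le4\ell(y_t)/(\eps m)$. On the others, put $n_t=m$ at the root and $n_s=\lfloor n_ty_s/y_t\rfloor$ for a child $s$ of $t$. The errors $e_t=my_t-n_t$ satisfy $0\le e_s\le\theta e_t+1$. Hence $e_t\le1/\eps$ and $n_t\ge my_t/2\ge2$.

Attach $n_t-\sum_sn_s$ new leaves to each $t$. Every child of $t$ now has at most $\theta n_t$ leaves, so $t$ has at least two children and the tree lies in $\T_\eps$. By Eq.~(\ref{eq:reg}), $|g(n_t/m)-g(y_t)|\le C\ell(y_t)/(\eps m)$. The claim follows from $g\ge0$ and Eq.~(\ref{eq:K}).
\end{proof}

In a tree of $\T_\eps$, a root-to-leaf path has at most $2/\eps$ nodes with mass in $(2^{-i-1},2^{-i}]$. The nodes in this range therefore have total mass at most $2/\eps$, and
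\begin{equation}
\#\{t:\ 2^{-i-1}<x_t\le2^{-i}\}\le2^{i+2}/\eps .
\label{eq:count}
\end{equation}
We sum over $2^i<m_*$, using $\ell(x)\asymp x^{-\lambda}$ when $\lambda<0$ and the monotonicity of $\ell$ when $\lambda\ge0$. This gives
\begin{equation}
\sum_{x_t>x_*}\ell(x_t)\le\frac C\eps\times
\begin{cases}m_*\ell(x_*)&\lambda>-1,\\ \log N&\lambda\le-1.\end{cases}
\label{eq:ellsum}
\end{equation}

\subsection{The deficit of a tree for $\lambda\le0$}\label{sec:deficit}
Put $\alpha=-\lambda\ge0$. Then $g$ is increasing and convex, since with $u=zx^\alpha$
\begin{equation}
g''(x)=\frac{\alpha u}{x}\Bigl(\frac1{1+u}+\frac{\alpha}{(1+u)^2}\Bigr)\ge\frac{\alpha z}{1+z}\,x^{\alpha-1}.
\label{eq:g2}
\end{equation}
Let $w$ range over the finite words, including the empty word, in a \emph{heavy} letter of weight $\theta$ and a \emph{light} letter of weight $\eps$. Let $q_w$ be the product of the weights in $w$. Define
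\[
\psi(x)=(g(x)-g(x_*))_+,\qquad V(x)=\sum_w\psi(q_wx)\qquad(0\le x\le1).
\]
Only finitely many terms are nonzero. The function $V$ is convex, with $V(0)=0$ and $V(x)=\psi(x)+V(\theta x)+V(\eps x)$. For a node $t$ of $T\in\T_\eps$ put
\[
\Delta_t=V(\theta x_t)+V(\eps x_t)-\sum_{s\text{ child of }t}V(x_s).
\]
At an internal node the masses of the children are majorized by $(\theta x_t,\eps x_t,0,\dots)$. A sum of values of a convex function is monotone under majorization \cite{HLP}, so $\Delta_t\ge0$. This also holds at a leaf. Telescoping gives
\begin{equation}
E(t):=V(x_t)-\sum_{s\preceq t}\psi(x_s)=\sum_{s\preceq t}\Delta_s\ge0 .
\label{eq:E}
\end{equation}
The value $E$ at the root is the \emph{deficit} of $T$. The argument is equally valid with any positive threshold in place of $x_*$.

\begin{lemma}\label{lem:opt}
Let $R=\sum_{q_w>x_*}\ell(q_w)$, and let $m_0\ge\max(m_*,4/\eps)$ be an integer. An optimal tree, with $m$ leaves and deficit $E$, satisfies
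\[
\max\Bigl\{NE,\ m\log\frac m{m_*}\Bigr\}\le C\Bigl(\frac{NR}{\eps m_0}+m_0\log m_0\Bigr).
\]
\end{lemma}

\begin{proof}
At internal nodes use $\varphi(x)\le Ng(x)\le N\psi(x)+\omega\log m_*$. The leaves contribute $N\ell(1/m)-\omega m\log m$, and Eqs.~(\ref{eq:reg}) and (\ref{eq:half}) give $N\ell(1/m)\le Cm_*\log m_*$. Hence
\begin{equation}
\Phi(T)\le NV(1)-NE-\omega m\log(m/m_*)+Cm_*\log m_* .
\label{eq:optup}
\end{equation}
Compare this with Lemma~\ref{lem:round}, applied with $m_0$ leaves to the skeleton $\{w:q_w>x_*\}$, for which $\sum g(q_w)\ge V(1)$. This bounds $NE+\omega m\log(m/m_*)$ as claimed. Each term is then bounded separately, because $E\ge0$ and $m\log(m/m_*)\ge-m_*$.
\end{proof}

At each internal node $t$ choose a child of largest mass, the \emph{heavy} child, and write its mass as $\theta x_t-\delta_t$. We call $\delta_t\ge0$ the \emph{slack} at $t$.

\begin{lemma}\label{lem:slack}
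Let $\alpha>0$ and $\eps<\frac12$. Then $V''(x)\ge c\eps^{-1}x^{\alpha-1}$ on $(2x_*,1)$, in the sense of measures. Every internal node with $x_t>4x_*$ satisfies
\[
\Delta_t\ge c(1-2\eps)^2\,\eps^{-1}x_t^\alpha\,\delta_t .
\]
\end{lemma}

\begin{proof}
At least $1/(2\eps)$ integers $i\ge0$ have $\theta^i\ge\frac12$. Apply Eq.~(\ref{eq:g2}) to the corresponding terms $\psi(\theta^ix)$ of $V$. The other terms are convex, and the first claim follows.

Write $x=x_t$, $\sigma=(1-2\eps)/4$ and $h=\sigma\delta_t\le\sigma x$. The children are majorized by $(\theta x-h,\eps x+h,0,\dots)$, so
\[
\Delta_t\ge\int_0^h\bigl[V'(\theta x-v)-V'(\eps x+v)\bigr]dv .
\]
Each interval $[\eps x+v,\theta x-v]$ contains $[x/2,x/2+\sigma x]$. The integrand is therefore at least $c\sigma\eps^{-1}x^\alpha$.
\end{proof}

\subsection{Asymptotic behaviour of the optimal size}\label{sec:regimes}
We now prove Theorems~\ref{th:fixed} and \ref{th:cross}. In each regime $T$ is an optimal tree and $m=\mo$.

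\regime{Any $\eps>0$, any $\lambda$:}
The lower bounds in Theorem~\ref{th:fixed}(a,b) are Eq.~(\ref{eq:half}). For the upper bounds we may assume $m\ge4m_*$, noting that $m_*=o(\sqrt N)$ when $\lambda\le-1$. The nodes of $T$ with $x_t>x_*$ form a skeleton $S$, and Eq.~(\ref{eq:leaf}) gives $\Phi(T)\le N\sum_Sg(x_t)-\frac12\omega m\log m$. By optimality and Lemma~\ref{lem:round},
\[
\tfrac12\omega m\log m\le\frac{CN}{\eps m'}\sum_{S}\ell(x_t)+2\omega m'\log m'
\]
for every integer $m'\ge4/\eps$. Take $m'=\lceil4m_*/\eps\rceil$ if $\lambda>-1$, and $m'=\lceil\sqrt N/\eps\rceil$ otherwise. By Eq.~(\ref{eq:ellsum}) and $N\ell(x_*)=\omega m_*\log m_*$, the right-hand side is at most $Cm'\log m'$. Hence $m\le Cm'$, which proves Theorem~\ref{th:fixed}(a,b).

\regime{$\eps$ fixed, $\lambda<-1$:}
We use Sprind\v zuk's theorem \cite{Sprindzuk} in its equivalent simultaneous form (see \cite{BL}). It states that for almost every real $\theta$, every $d\ge1$ and every $\eta>0$,
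\begin{equation}
\max_{1\le i\le d}\|k\theta^i\|\ge k^{-1/d-\eta}\qquad\text{for all sufficiently large integers }k .
\label{eq:Spr}
\end{equation}
Fix such a $\theta\in(\frac12,1)$ and an integer $d$, and let constants depend on both. Since $\alpha>1$, we have $R\le z/(1-\theta^\alpha-\eps^\alpha)<\infty$. Lemma~\ref{lem:opt} with $m_0=\lceil\sqrt N\rceil$ gives $E\le CN^{-1/2}\log N$.

Let $1=x_0,x_1,\dots$ be the masses along the path of heavy children from the root. We claim that $0\le\theta^i-x_i\le CE$ for $i\le d$. If this holds for $i$, then $x_i\ge\theta^i/2>\max(4x_*,1/m)$. The node is then internal, and Lemma~\ref{lem:slack} bounds its slack $\delta_i$ by $CE$. The identity $\theta^{i+1}-x_{i+1}=\theta(\theta^i-x_i)+\delta_i$ completes the induction.

Each $mx_i$ is an integer, and $m\to\infty$. So Eq.~(\ref{eq:Spr}) with $\eta=1/d$ yields
\[
m^{-2/d}\le CmE\le CmN^{-1/2}\log N .
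\]
As $d$ is arbitrary, $m\ge N^{1/2-o(1)}$. Together with part (b), this proves Theorem~\ref{th:fixed}(c).

Some values of $\eps$ must be excluded. For $\eps=\frac12$, the regular binary tree with between $m_*$ and $2m_*$ leaves has zero deficit, so $\max\Phi\ge NV(1)-Cm_*\log m_*$. Then Eqs.~(\ref{eq:optup}) and (\ref{eq:half}) give $\mo=m_*N^{o(1)}$.

\regime{$\eps=N^{-\gamma}$, $\lambda>0$:}
Theorem~\ref{th:fixed}(a) gives $m\le CN/\eps$. The caterpillar with $\lfloor1/\eps\rfloor$ leaves lies in $\T_\eps$ and has $\Phi\ge cN/\eps$. Put $D(T)=\sum_tx_t$. Since $\Phi(T)\le N\ell(1/m)D(T)$, we obtain $D(T)\ge c/(\eps\log N)$.

Now join two copies of $T$ under a new root. The result lies in $\T_\eps$, and every old mass is halved. We have
\[
\ell(x/2)-\ell(x)\ge\log\frac{1+2^\lambda z}{1+z}>0 ,
\]
so $\Phi$ changes by at least $cND(T)-4\omega m\log(2m)$. This cannot be positive. Hence $m\ge cN/(\eps\log^2N)$, and $\tau=1+\gamma$.

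\regime{$\eps=N^{-\gamma}$, $\lambda\le0$:}
Let $J$ be the largest integer with $J\gamma(1+\alpha)<1$. By Eq.~(\ref{eq:mstar}),
\begin{equation}
\eps^{J+1}<x_*,\qquad x_*=o(\eps^J).
\label{eq:J}
\end{equation}
Put $j_0=J$ if $\alpha<1$, and $j_0=0$ if $\alpha\ge1$. The exponent in Eq.~(\ref{eq:tau}) then satisfies
\begin{equation}
N^{2\tau}=N\eps^{j_0\alpha-j_0-2},\qquad \tau-(j_0+1)\gamma=\tfrac12\bigl(1-j_0\gamma(1+\alpha)\bigr)>0 .
\label{eq:tau2}
\end{equation}
Also $\tau>1/(1+\alpha)$. For $\alpha<1$ this follows from $\tau>(J+1)\gamma$, and for $\alpha\ge1$ from $\tau>\frac12$.

A word with $q_w>x_*$ has at most $J$ light letters. For $\alpha>0$ we therefore have
\[
R\le z\sum_{j=0}^J\eps^{j\alpha}(1-\theta^\alpha)^{-j-1}\le C\eps^{j_0\alpha-j_0-1}.
\]
For $\alpha=0$ we also use that such a word has length at most $\eps^{-1}\log m_*$, which gives $R\le C(\eps^{-1}\log N)^{J+1}$. Apply Lemma~\ref{lem:opt} with $m_0=\lceil N^\tau/\sqrt{\log N}\rceil$. Since $\log(m_0/m_*)\ge c\log N$, we find
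\begin{equation}
\begin{array}{lll}
m\le CN^\tau/\sqrt{\log N},& NE\le CN^\tau\sqrt{\log N}&(\alpha>0),\\[2pt]
m\le N^{\tau+o(1)},& NE\le N^{\tau+o(1)}&(\alpha=0).
\end{array}
\label{eq:crossup}
\end{equation}
The next lemma, proved in \ref{app:path} and \ref{app:deficit}, shows that no choice of tree avoids the rounding loss.

\begin{lemma}\label{lem:deficit}
Let $\lambda\le0$ and $\eps=N^{-\gamma}$. There is an $\eta>0$ such that every tree in $\T_\eps$ with $m\le N^{\tau+\eta}$ leaves satisfies
\[
NE\ge\frac{cN^{2\tau}}{\eps^{-j_0-1}+m}\quad(\alpha>0),\qquad
NE\ge\frac{cN^{2\tau}}{\eps^{-j_0-1}+m\log m}\quad(\alpha=0).
\]
\end{lemma}

By Eq.~(\ref{eq:tau2}), $\eps^{-j_0-1}$ is smaller than $N^\tau$ by a power of $N$. Lemma~\ref{lem:deficit} and Eq.~(\ref{eq:crossup}) thus give $m\ge cN^\tau/\sqrt{\log N}$ for $\alpha>0$, and $m\ge N^{\tau-o(1)}$ for $\alpha=0$. This completes the proof of Theorem~\ref{th:cross}.

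\section{A fixed number of terms per object}\label{sec:nbar}
In the second scenario of \cite{HB} the fugacity is adjusted to the tree. With $u_t=zx_t^{-\lambda}$ and $p_t=u_t/(1+u_t)$, one solves $\sum_tx_tp_t=\bar n$ for $z$ and substitutes the result into Eq.~(\ref{eq:Phi}). A solution exists, and is unique, exactly when $D(T)=\sum_tx_t>\bar n$. We maximize over the trees of $\T_\eps$ with this property.

\begin{theorem}\label{th:nbar}
Let $\bar n>2$ be a fixed rational number. For every $\lambda$, and uniformly in $0\le\eps\le\frac12$, we have $\mo\asymp N/\log N$.
\end{theorem}

\begin{proof}
Write $\Phi=NP-\omega K$ with $P(T)=\sum_tx_t\log(1+u_t)$, and put
\[
Q(m)=\begin{cases}\bigl(\bar n+|\lambda|(\bar n-1)\bigr)\log m&|\lambda|\le\bar n,\\
\bar n\bigl(|\lambda|\log m-\log\log m\bigr)&|\lambda|>\bar n .\end{cases}
\]
\ref{app:nbar} shows that $P\le Q(m)+C$ for every tree, so an optimum exists. It also shows that, for each large $m$, some tree in $\T_{1/2}$ with $m$ leaves has $P\ge Q(m)-C$. Comparing an optimal tree with the latter tree at $m_0=\lfloor N/\log N\rfloor$, and using Eq.~(\ref{eq:K}), gives
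\[
0\le\omega m\log m/N\le Q(m)-Q(m_0)+C .
\]
For $2\le a\le b$ we have $Q(b)-Q(a)\asymp\log(b/a)$. If $m\le m_0$, it follows that $\log(m_0/m)\le C$. If $m\ge m_0$, it follows that $m/m_0\le C+C\log(m/m_0)$. In both cases $m\asymp m_0$.
\end{proof}

This covers the value $\bar n=25/7$ used in \cite{HB}. Collecting the results for equiprobable classes, we have
\[
\begin{array}{ll}
\mo\asymp e^{\kappa N/\omega} & z\text{ fixed},\ \eps=0,\\
\mo=N^{\tau+o(1)} & z\text{ fixed},\ \eps=N^{-\gamma},\\
\mo\asymp m_* & z\text{ fixed},\ \eps>0\text{ fixed},\ \lambda>-1,\\
\mo=N^{1/2+o(1)} & z\text{ fixed, almost every fixed }\eps,\ \lambda\le-1,\\
\mo\asymp N/\log N & \bar n>2\text{ fixed and rational, any }\eps .
\end{array}
\]

\section{Unequal classes and multiple parents}\label{sec:ext}
Suppose that the designer may also choose positive class probabilities, so that $x_t$ is the total probability of the leaves below $t$. The freezing at $\lambda<-1$ then disappears.

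\begin{proposition}
Fix $z$ and $0<\eps\le\frac12$, and maximize $\Phi$ over both the tree and the class probabilities, subject to resolution $\eps$. Then $m_*/2\le\mo\le Cm_*/\eps$ for every $\lambda$.
\end{proposition}

\begin{proof}
For large $N$ the function $\varphi$ is negative and increasing on $(0,x_*)$. Hence two moves strictly increase $\Phi$: deleting the descendants of a node of mass at most $x_*$, and merging two sibling leaves of mass below $x_*/4$ whose parent has mass above $x_*$. Both preserve the resolution and reduce the number of nodes.

A tree admitting neither move has at most $Cm_*/\eps$ internal nodes, by Eq.~(\ref{eq:count}), which holds for any class probabilities. Each internal node carries at most one leaf of mass below $x_*/4$, and there are at most $4m_*$ other leaves. So we may restrict to trees with at most $Cm_*/\eps$ leaves. The maximum is then attained, because $\varphi(x)\to-\infty$ as $x\to0$. Finally, halving a leaf of mass above $2x_*$ increases $\Phi$, so $\mo\ge m_*/2$.
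\end{proof}

For general directed acyclic graphs, in contrast, the problem has no solution.

\begin{proposition}
At fixed $z$ and with equiprobable classes, $\Phi$ is unbounded above on rooted directed acyclic graphs for every $N\ge1$. This remains true if each node has at most two parents and distinct nodes cover distinct sets of leaves.
\end{proposition}

\begin{proof}
Since $\varphi(1)>0$, we can choose $\eta\in(0,\frac14)$ with $\varphi\ge\varphi(1)/2$ on $[1-2\eta,1]$. Let $k=\lfloor\eta m\rfloor$. Take the Hasse diagram, under inclusion, of the singletons of $\{1,\dots,m\}$ and the intervals $[i,j]$ with $i\le k$ and $j>m-k$. Each interval has at most two parents and each singleton has one. Then $\Phi\ge k^2\varphi(1)/2-\omega m\log m\to\infty$.
\end{proof}

\section{Discussion and Conclusions}
The fixed-fugacity laws of Hoyle and Brass extend well beyond regular trees. At any fixed positive resolution they give the growth exponent of the optimal size for all $\lambda\ge-1$. This includes the small values of $|\lambda|$ that \cite{HB} associates with real annotation data. The potential itself does not enforce a resolution, however. Used as a design criterion without one, it selects an ontology of exponential size.

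The passage between these behaviours is discontinuous. For $-1<\lambda\le0$ the exponent $\tau$ tends to the regular-tree value $1/(1-\lambda)$ as $\gamma\to0$. It drops by $(1+\lambda)\gamma/2$ as $\gamma$ increases through each value $1/(j(1-\lambda))$, $j=1,2,\dots$. At such a point the $j$th generation of side branches, of mass about $\eps^j$, stops being profitable, and fewer classes are needed to resolve what remains. For $\lambda<-1$ the rounding loss is concentrated near the root, which explains both the absence of jumps and the frozen exponent.

At fixed $\bar n$ an irregular tree can tune its mean depth finely, which a regular tree cannot do. This is what removes the saturation. The result concerns the potential as used in \cite{HB}; a Legendre transform in $z$ would define a different problem.

We have not determined the amplitudes in Theorems~\ref{th:fixed}--\ref{th:nbar}, classified the exceptional resolutions for $\lambda<-1$, or treated $\bar n$ that is irrational or at most $2$. It also remains to find a natural constraint under which ontologies with multiple parents have an optimum.

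\appendix
\section{}\label{app:H}
We prove Eq.~(\ref{eq:H}). Let $(y_i)$ sum to $y$, with largest part $y_1$. It suffices to show that $H(x)\ge\sum G(y_i)+G(x)-G(y)$. If $\sum G(y_i)\le G(y)$, this follows from $H(x)\ge G(x)$.

Otherwise $y_1<y$, and we claim that $g(y_1)>g(y)$. If not, unimodality gives $g\le g(y_1)$ on $[0,y_1]$ and $g\ge g(y_1)$ on $[y_1,y]$. Then
\[
\sum_{i\ge2}G(y_i)\le(y-y_1)g(y_1)\le G(y)-G(y_1),
\]
a contradiction. Hence $y>x_p$, and for $0\le v\le x-y$ unimodality gives
\[
g(y_1+v)\ge\min\{g(y_1),g(y+v)\}=g(y+v).
\]
Enlarging $y_1$ by $x-y$ therefore increases $\sum G(y_i)$ by at least $G(x)-G(y)$.

\section{}\label{app:path}
We show that integers cannot closely follow a geometric progression of ratio $1-\eps$ for as long as it takes to halve. The repeated differencing used here is a classical device in the study of fractional parts.

\begin{lemma}\label{lem:path}
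Fix $A\ge1$, and let $\eps$ be sufficiently small in terms of $A$. Let $n_0,\dots,n_\nu$ be positive integers with $n_{i+1}=\theta n_i-d_i$ and $d_i\ge0$. If $\eps^{-1}\le n_0\le\eps^{-A}$ and $n_\nu<n_0/2$, then $\Sigma:=\sum_{i<\nu}d_i\ge c_A/\eps$, where $c_A>0$ depends only on $A$.
\end{lemma}

\begin{proof}
Assume $\eps\le1/16$. From $\eps n_i=n_i-n_{i+1}-d_i$ we get, for $r\ge0$,
\[
\|\eps^{r+1}n_i\|\le\|\eps^rn_i\|+\|\eps^rn_{i+1}\|+d_i .
\]
The sums $a_r=\sum_{0\le i\le\nu-r}\|\eps^rn_i\|$ thus satisfy $a_0=0$ and $a_{r+1}\le2a_r+\Sigma$. Hence $a_r\le2^r\Sigma$.

Let $r$ be the largest integer with $\eps^rn_0>1/16$, so that $1\le r\le A+1$. Put $\xi_i=\eps^rn_i$ and $\mu=\min(1,\xi_0)$. Then
\[
\mu>\tfrac1{16},\qquad \eps\xi_0\le\tfrac1{16}\mu,\qquad \sum_{i<\nu}\|\xi_i\|\le2^r\Sigma+r .
\]
The integral of $\|v\|$ over an interval of length $l$ is at least $l^2/4$ if $l\le1$, and at least $l/8$ if $l\ge1$. Its integral over $[\xi_0/2,\xi_0]$ is therefore at least $\mu\xi_0/16$. On the other hand, splitting $[\xi_{i+1},\xi_i]$ at $\theta\xi_i$ gives
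\[
\int_{\xi_{i+1}}^{\xi_i}\|v\|\,dv\le\eps\xi_i\|\xi_i\|+\tfrac12(\eps\xi_i)^2+\tfrac12\eps d_i .
\]
Sum over $i<\nu$, use $\sum_{i<\nu}\eps\xi_i\le\xi_0$, and divide by $\xi_0$. We obtain
\[
\tfrac1{16}\mu\le\eps(2^r\Sigma+r)+\tfrac1{32}\mu+8\eps\Sigma .
\]
Hence $(2^r+8)\eps\Sigma\ge1/512-r\eps$, which proves the lemma.
\end{proof}

\section{}\label{app:deficit}
We prove Lemma~\ref{lem:deficit}.

\regime{$\alpha>0$:}
Take $\eta=1$. Suppose $m\le\eps^{-A}$ for a fixed $A$. We show by induction on $j\le j_0$ that
\begin{equation}
x_t(\eps/4)^j\ge\max\Bigl(9x_*,\frac1{\eps m}\Bigr)\quad\Longrightarrow\quad E(t)\ge c\,x_t^\alpha\,\frac{\eps^{j\alpha-j-2}}m .
\label{eq:ind}
\end{equation}
Follow heavy children from $t$, and let $\Gamma$ consist of the nodes on this path with mass at least $x_t/2$. They are internal and have mass above $4x_*$. By Eq.~(\ref{eq:E}) and Lemma~\ref{lem:slack},
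\begin{equation}
E(t)\ge c\eps^{-1}x_t^\alpha\sum_{s\in\Gamma}\delta_s .
\label{eq:seg}
\end{equation}
Lemma~\ref{lem:path}, applied to the leaf counts along the path, gives $m\sum_\Gamma\delta_s\ge c/\eps$. This proves the case $j=0$.

Let $j\ge1$, and note that $x_t\ge\eps^{-j-1}/m$. If $\sum_\Gamma\delta_s\ge x_t/4$, then Eq.~(\ref{eq:seg}) already gives Eq.~(\ref{eq:ind}). Otherwise $|\Gamma|\ge1/(4\eps)$, because $\sum_\Gamma(\eps x_s+\delta_s)>x_t/2$. For $s\in\Gamma$ put $a=\eps x_s/2\ge\eps x_t/4$. There are two possibilities.

If $s$ has a non-heavy child $s'$ of mass at least $a$, the inductive hypothesis gives
\[
E(s')\ge c\,x_t^\alpha\eps^{j\alpha-j-1}/m .
\]
If it has no such child, its children are majorized by $(\theta x_s,a,a,0,\dots)$. Since $a\ge9x_*$, Lemma~\ref{lem:slack} then gives
\[
\Delta_s\ge V(2a)-2V(a)\ge\int_0^a\bigl[V'(a+v)-V'(a)\bigr]dv\ge c\eps^{-1}a^{1+\alpha}.
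\]
This is at least $c\eps^\alpha x_t^{1+\alpha}\ge c\,x_t^\alpha\eps^{j\alpha-j-1}/m$.

The contributions for different $s\in\Gamma$ involve disjoint terms of the sum in Eq.~(\ref{eq:E}). Adding them proves Eq.~(\ref{eq:ind}).

Put $m_1=4^{j_0}\eps^{-j_0-1}$. If $m\ge m_1$, then by Eq.~(\ref{eq:J}) we may apply Eq.~(\ref{eq:ind}) at the root with $j=j_0$. This gives $NE\ge cN^{2\tau}/m$. If $m<m_1$, first give every leaf $\lceil m_1/m\rceil$ children. The new tree lies in $\T_\eps$, has between $m_1$ and $2m_1$ leaves, and has no larger deficit. Hence $NE\ge cN^{2\tau}/m_1$.

\regime{$\alpha=0$:}
Here $j_0=J$ and $\tau<1+\gamma$. Choose $\eta>0$ with $\tau+\eta<1+\gamma$, so that $\eps mx_*\to0$. Divide $\psi$, $V$ and $E$ by $\log(1+z)$, so that $\psi(x)=(x-x_*)_+$. The terms $\psi(\theta^ix)$ with $\theta^i\ge\frac12$ show that $V(x)\ge x/(8\eps)$ for $x\ge4x_*$.

Put $\zeta=1/(32\eps m)$, which is at least $4x_*$. Call a node \emph{low} if it has no child of mass at least $\zeta$. Descendants of low nodes are low. A path from a low node $t$ to a leaf has at most $1+m\zeta\le1/(16\eps)$ nodes, so $\sum_{s\preceq t}x_s\le x_t/(16\eps)$. If $x_t\ge4x_*$, it follows that
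\begin{equation}
E(t)\ge\frac{x_t}{16\eps}\ge\sum_{s\preceq t}x_s .
\label{eq:low}
\end{equation}
If $x_t<4x_*$, then $\sum_{s\preceq t}x_s\le n_tx_t\le4mx_*x_t$. Summing over the maximal low nodes shows that the low nodes have total mass at most $E+4mx_*$.

By Eq.~(\ref{eq:low}), at most $16\eps E/\zeta$ maximal low nodes have mass at least $\zeta$. Every node that is not low is an ancestor of one of these, and a node has at most $\eps^{-1}\log m$ ancestors. So at most $512\,\eps mE\log m$ nodes are not low.

Let $y=\eps^J/2$ and $\chi(x)=(x-x_*)_+-(x-y)_+$. By Eq.~(\ref{eq:J}) we have $y\ge2x_*$, so $0\le\chi(x)\le\min(x,y)$. The last two paragraphs give
\[
\sum_t\chi(x_t)\le E+4mx_*+256\,\eps^{J+1}mE\log m .
\]
Applying Eq.~(\ref{eq:E}) with the thresholds $x_*$ and $y$ gives $\sum_t\chi(x_t)\ge\sum_w\chi(q_w)-E$. At least $c\eps^{-J-1}$ words have exactly $J$ light letters and at most $1/(2\eps)$ heavy letters. Each has $q_w\ge y$ and hence $\chi(q_w)\ge y/2$. Thus $\sum_w\chi(q_w)\ge c/\eps$. Since $mx_*=o(1/\eps)$, we conclude that
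\[
c/\eps\le E\,\bigl(1+\eps^{J+1}m\log m\bigr),
\]
which is the required bound.

\section{}\label{app:nbar}
We prove the bounds on $P$ used in Theorem~\ref{th:nbar}. Put $M=m^{|\lambda|}$ and
\[
Q_1=\bar n\log m+(\bar n-1)\log M,\qquad Q_2=\bar n(\log M-\log\log m),
\]
so that $Q=\max(Q_1,Q_2)+O(1)$. Let $B$ consist of the root if $\lambda\ge0$, and of the leaves if $\lambda<0$. Then $B$ has total mass $1$, and $u_t$ takes its least value $u$ on $B$. Every node has $u_t\le uM$. Write $p=u/(1+u)$.

\regime{Upper bound:}
Since $mD$ is an integer and $\bar n$ is rational,
\[
c/m\le D-\bar n=\sum_tx_tp_t/u_t\le\bar n/u ,
\]
so $u\le Cm$. The inequality $\log(1+u_t)\le p_t(1+\log(1+u_t))$ gives
\[
P\le\bar n+p\log(1+u)+(\bar n-p)\log(1+uM).
\]
If $u\ge1$, put $v=1+u\in[2,Cm]$. Then
\[
P\le\bar n+\bar n\log v+(\bar n-1+1/v)\log M .
\]
The right-hand side is convex in $\log v$. At $v=Cm$ it is at most $Q_1+C$. At $v=2$ it is at most $(\bar n-\frac12)\log M+C\le\max(Q_1,Q_2)+C$.

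If $u<1$ and $uM\le1$, then $P\le C$. If $u<1<uM$, then $\lambda\ne0$ and $p\ge u/2$. Hence
\[
P\le C+\bar n\log M+\bar n\log u-\tfrac12u\log M\le Q_2+C ,
\]
where the last step maximizes over $u>0$.

\regime{Lower bound:}
Let $m$ be large and $d\in[\bar n,\bar n+1]$. Put $r=\lceil\bar n\rceil+1$ and $k=\lfloor(d-2)m/(r2^r)\rfloor+1$, so that $cm\le k2^r\le m$. If $\lambda\ge0$, attach to a root $k$ complete binary trees with $2^r$ leaves each. If $\lambda<0$, take a complete binary tree of depth $r$ and give each of its terminal nodes $k$ leaves. In both cases attach $m-k2^r$ further leaves to the root.

The tree lies in $\T_{1/2}$ and has $D=2+kr2^r/m\in(d,d+C/m]$. Every node outside $B$ has $u_t\ge cuM$. Therefore
\[
P\ge\log(1+u)+(d-1)\log(1+cuM).
\]
For $d=\bar n$ we have $1/(1+u)\le\sum_tx_t(1-p_t)=D-\bar n\le C/m$. Hence $u\ge cm$ and $P\ge Q_1-C$.

For $d=\bar n+1-2/\log m$, the inequality $\bar n\le p+D-1$ gives $u\ge p\ge1/\log m$. Hence $P\ge(\bar n-2/\log m)\log(cM/\log m)\ge Q_2-C$.

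\end{document}
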